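# Deciding When Hidden Variable Models Impose the Same Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Gaussian path diagrams with different hidden variables may place the same polynomial equality constraints on the observed covariance matrix. We show that this can be decided in randomized polynomial time, with no assumption of identifiability, when one diagram is arbitrary and the other belongs to either of two classes. In the first class the hidden variables are independent, and the patterns of loadings and of correlated errors are arbitrary. In the second the hidden variables form an arbitrary DAG, and each has its own block of indicators. The test neither lists the constraints nor fits one model to the other. It also settles the same question for directed graphs with cycles. By contrast, deciding whether one constraint model is contained in another is NP-hard with three hidden variables, and equivalence of unrestricted hidden variable DAGs is at least as hard as graph isomorphism.

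## 1 INTRODUCTION

An investigator who has measured several blocks of variables can usually explain their cross-covariances in more than one way. One explanation postulates hidden causes shared between the blocks. Another gives each block a hidden variable of its own and relates these variables to each other. Before interpreting either, one should know whether the two make different predictions.

Wegelin and Richardson [18] answered this question for two blocks with unrestricted within-block errors. They showed that a single shared latent variable and a pair of correlated latent variables both yield the covariance matrices whose cross-covariance has rank at most one. The result was extended to higher rank in [17]. Both latent models are underidentified, and the comparison succeeds because their constraints can be written down.

For larger diagrams the constraints are rarely known, even in ordinary factor analysis [4]. We may still ask whether two diagrams impose the same equality constraints, a relation called **algebraic equivalence** [16]. It is necessary for covariance equivalence. It is also the relation up to which a diagram is recovered, under a faithfulness assumption, by choosing a model of least dimension that fits the population covariance [12].

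The closest earlier result is that of van Ommen [15], who decides algebraic equivalence of bow-free acyclic path diagrams in randomized polynomial time. His method uses explicit formulas for the parameters. Hidden variable models often have no such formulas, since their parameters may be irrational functions of the covariances or may not be determined at all.

In this paper we remove that obstacle for general forms of both the single and the paired latent model. From the first diagram we take a covariance matrix together with the directions normal to the model at that matrix. If the diagrams are equivalent, these directions must also be normal to the second model. This requirement gives linear equations, and we show that they contain enough information to decide equivalence.

As a corollary we obtain a test for directed graphs with cycles. To our knowledge no polynomial-time test was available for this class or for either latent class. We also prove two hardness results which limit how far the theorem can be extended.

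In related work, Luijben [11] gives a Jacobian condition for local equivalence of identified expansions of a common model, and Bentler and Satorra [2] give a numerical procedure based on fitting. Ghassami et al. [6] describe distributional equivalence of cyclic graphs by sequences of rotations. Zhang et al. [19] give sufficient conditions for recovering a DAG under measurement error, and Dai et al. [3] treat equivalence with hidden variables when the errors are non-Gaussian. Our use of normals and contact spaces follows classical projective duality, as applied to rigidity by Gortler, Healy and Thurston [7].

## 2 MODELS

We first define the objects to be compared.

### 2.1 CONSTRAINT MODELS

A **path diagram** $G$ has observed and hidden vertices, directed edges and bidirected edges. Directed cycles are allowed. It specifies equations $V=BV+e$. The coefficient $B_{ji}$ is free if $i\to j$, and $\mathrm{Cov}(e_i,e_j)$ is free if $i=j$ or $i\leftrightarrow j$. All other coefficients and error covariances are zero. The covariance matrix of the $p$ observed variables is a rational function $\varphi(\theta)$ of the free parameters.

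Let $\mathbb S$ be the space of complex symmetric $p\times p$ matrices, and let $s=\dim\mathbb S$. The **constraint model** $\mathcal V(G)$ is the set of matrices in $\mathbb S$ that satisfy every polynomial equation implied by $G$. Equivalently, it is the closure of the image of $\varphi$ over complex $\theta$. It is an irreducible variety, and it is a cone. Diagrams $G$ and $H$ are algebraically equivalent if $\mathcal V(G)=\mathcal V(H)$.

Let $\mathcal X$ be the closure of the image of any rational map $\varphi$ with rational coefficients. We call $\varphi(\theta)$ a **generic point** of $\mathcal X$ if the coordinates of $\theta$ are algebraically independent over $\mathbb Q$. We use three standard facts.

- **(G1)** A point of $\mathcal X$ is generic exactly when its entries have transcendence degree $\dim\mathcal X$ over $\mathbb Q$. Thus the notion does not depend on $\varphi$.
- **(G2)** If a generic point of $\mathcal X$ lies in another such variety $\mathcal Z$, then $\mathcal X\subseteq\mathcal Z$. If the dimensions also agree, then $\mathcal X=\mathcal Z$.
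- **(G3)** Near a generic point, $\mathcal X$ is a manifold on which every submatrix has constant rank. Its tangent space there is the image of the Jacobian of $\varphi$.

A matrix $C\in\mathbb S$ is a **normal** at a generic point if $\mathrm{tr}(C\dot\Sigma)=0$ for every tangent vector $\dot\Sigma$. We write $u\circ w=uw^T+wu^T$. Vectors and matrices are padded with zeros where necessary.

### 2.2 INDEPENDENT LATENT MODELS

An **independent latent model** is specified by

$$X=\lambda_1\eta_1+\dots+\lambda_m\eta_m+\epsilon .$$

The $\eta_k$ have unit variance and are independent of each other and of $\epsilon$. The loading vector $\lambda_k$ is supported on a prescribed set $S_k$. The matrix $\mathrm{Var}(\epsilon)$ lies in a subspace $\mathcal E\subseteq\mathbb S$ given by a prescribed pattern of zeros. The constraint model is the closure of

$$\Big\{\sum_k\lambda_k\lambda_k^T+E:\ \mathrm{supp}\,\lambda_k\subseteq S_k,\ E\in\mathcal E\Big\}.\tag{1}$$

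No condition is placed on $m$, the sets $S_k$, or the error pattern. The single latent model of [18] has $m=1$ and two blocks of correlated errors.

### 2.3 LINKED LATENT MODELS

A **linked latent model** has observed blocks $X_1,\dots,X_n$, with

$$X_v=a_v\xi_v+\epsilon_v,\qquad \xi_j=\sum_{v\in P_j}\beta_{jv}\xi_v+e_j .$$

Here $P_j\subseteq\{1,\dots,j-1\}$ is the parent set of $j$ in an arbitrary DAG. The scalars $e_j$ and the vectors $\epsilon_v$ are mutually independent. For $v$ in a prescribed set $U$, the matrix $\mathrm{Var}(\epsilon_v)$ is unrestricted. For $v\notin U$, the block is a single variable and $\epsilon_v=0$.

The paired latent model of [18] has $n=2$. The class also contains every DAG in which each hidden variable has an observed child with no other neighbors. That child serves as its block, and each remaining observed variable is a block without error.

### 2.4 THE MAIN RESULT

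By randomized polynomial time we mean error probability at most $2^{-k}$, in time polynomial in $k$ and the number of vertices.

**Theorem 1** *Let $G$ be any path diagram, and let $H$ be an independent latent model or a linked latent model on the same observed variables. Whether $\mathcal V(G)=\mathcal V(H)$ can be decided in randomized polynomial time.*

The proof occupies the next two subsections and relies on three lemmas given in Section 4. We describe the algorithms as linear algebra over a field of rational functions. Lemma 9 converts them into randomized algorithms.

### 2.5 PROOF FOR INDEPENDENT LATENT MODELS

Let $\mathcal X\subseteq\mathbb S$ be a cone parameterized by a rational map $\varphi$, and let $\mathcal Z$ be the closure of (1). We allow any zero pattern for $\mathcal E$, including $\mathcal E=\{0\}$.

Take a generic point $\Sigma=\varphi(\theta)$. Elimination on the Jacobian gives a basis $C_1(\theta),\dots,C_c(\theta)$ of the normals at $\Sigma$. With further algebraically independent numbers $t_i$, put

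$$C=\sum_i t_iC_i(\theta).$$

The closure $\mathcal X^*$ of the image of $(\theta,t)\mapsto C$ is the dual variety, and $C$ is a generic point of it. Define

$$\mathcal K_k=\{\lambda:\ \mathrm{supp}\,\lambda\subseteq S_k,\ (C\lambda)_{S_k}=0\},$$

$$\mathcal J=\Big\{\sum_k\lambda_k\lambda_k^T+E:\ \lambda_k\in\mathcal K_k,\ E\in\mathcal E\Big\}.$$

**Theorem 2** *We have $\mathcal X=\mathcal Z$ if and only if all of the following hold:*

1. *$\dim\mathcal X=\dim\mathcal Z$;*
2. *$\mathrm{tr}(CE)=0$ for all $E\in\mathcal E$;*
3. *$\dim\mathcal J=s-\dim\mathcal X^*$.*

*Proof.* Let $\mathcal T$ be the space of normals to $\mathcal X^*$ at $C$. This is the **contact space**, and it has dimension $s-\dim\mathcal X^*$. We make three observations.

First, $\Sigma\in\mathcal T$. Because $\mathcal X$ is a cone, $\Sigma$ is itself a tangent vector at $\Sigma$. Hence $\mathrm{tr}(C\Sigma)=0$ identically in $(\theta,t)$. Differentiating gives $\mathrm{tr}(\dot C\Sigma)=-\mathrm{tr}(C\dot\Sigma)=0$.

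Second, $\Sigma$ has transcendence degree $\dim\mathcal T$ over $\mathbb Q(C)$. The space of normals at $\Sigma$ is defined over $\mathbb Q(\Sigma)$ and has dimension $s-\dim\mathcal X$. The matrix $C$ is generic in that space, so the pair $(\Sigma,C)$ has transcendence degree $s$ over $\mathbb Q$. The matrix $C$ alone has transcendence degree $\dim\mathcal X^*$, and the claim follows by subtraction.

Third, condition 2 implies $\mathcal J\subseteq\mathcal T$. By (G2), condition 2 holds at every point of $\mathcal X^*$, so $\mathcal E\subseteq\mathcal T$. For $\lambda\in\mathcal K_k$, Lemma 7 applied to $\mathcal X^*$ with $A=B=S_k$ shows that $\lambda\lambda^T\in\mathcal T$.

Suppose the three conditions hold. Then $\mathcal J$ is dense in the linear space $\mathcal T$. Since $\mathcal J\subseteq\mathcal Z$, we obtain $\Sigma\in\mathcal T\subseteq\mathcal Z$. Now (G2) gives $\mathcal X=\mathcal Z$.

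Conversely, suppose $\mathcal X=\mathcal Z$. Condition 1 is immediate. By (G1) we may write $\Sigma=\sum_k\lambda_k\lambda_k^T+E$ with generic parameters. The tangent space contains $\mathcal E$ and every $\lambda_k\circ\mu$ with $\mu$ supported on $S_k$. Since $C$ is normal, condition 2 holds and $\lambda_k\in\mathcal K_k$. Thus $\Sigma\in\mathcal J$.

The closure of $\mathcal J$ is defined over $\mathbb Q(C)$, so the second observation gives $\dim\mathcal J\geq\dim\mathcal T$. The third gives the opposite inequality. □

Each $\mathcal K_k$ is the kernel of a submatrix of $C$, and each of the four dimensions is the rank of a Jacobian. Taking $\mathcal X=\mathcal V(G)$ and applying Lemma 9 proves Theorem 1 for independent latent models.

### 2.6 PROOF FOR LINKED LATENT MODELS

We show that, once certain latent variances are supplied, the model is described by rank constraints. We then recover those variances from the normals.

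**Reduction to blocks of one variable.** Let $\mathcal M$ be the constraint model of the DAG with all of $\xi_1,\dots,\xi_n$ observed. Let $\mathcal D_T$ denote the diagonal matrices supported on $T$, and put

$$\mathcal Z=\overline{\mathcal M+\mathcal D_U}.$$

Let $\pi$ select the $n\times n$ submatrix on the first variable of each block. Rescaling variables preserves $\mathcal M$, so the closure of $\pi(\mathcal V(H))$ is $\mathcal Z$. Write $\mathcal X$ for the closure of $\pi(\mathcal V(G))$.

Then $\mathcal V(G)=\mathcal V(H)$ exactly when the following hold:

- The two constraint models have the same dimension.
- At a generic point of $\mathcal V(G)$, the rows of the cross-covariance of each block with the other blocks are multiples of its first row.
- $\mathcal X=\mathcal Z$.

Necessity is clear. For sufficiency, let $\Sigma$ be that generic point, and collect the multipliers for block $v$ in a vector $a_v$ with first entry 1. Then $\Sigma_{uv}=a_u\,\pi(\Sigma)_{uv}\,a_v^T$ for $u\neq v$. The same identity holds for $u=v\notin U$, and the remaining diagonal blocks are unrestricted in $\mathcal V(H)$. Hence $\Sigma\in\mathcal V(H)$, and (G2) applies.

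The first two conditions are rank computations. It remains to decide whether $\mathcal X=\mathcal Z$.

**Normals of the DAG model.** Let $\Phi$ be a generic point of $\mathcal M$, with coefficient vectors $\beta_j$. Write $\mathbf e_j$ for the $j$th unit vector, and set

$$r_j=\mathbf e_j-\beta_j,\qquad I_j=\{1,\dots,j-1\}\setminus P_j,$$

$$\mathcal W_j=\{w\in\mathbb C^{j-1}:(\Phi w)_{P_j}=0\}.$$

The space $\mathcal W_j$ has dimension $|I_j|$, because $\Phi_{P_jP_j}$ is nonsingular. It depends only on the parameters of the first $j-1$ variables. Let $\mathcal M_j$ be the DAG model on the first $j$ variables.

**Lemma 3** *The normals to $\mathcal M_j$ at the leading block of $\Phi$ are the matrices $\sum_{i\leq j}r_i\circ w_i$ with $w_i\in\mathcal W_i$. The representation is unique, and $w_j$ is the part of column $j$ above the diagonal.*

*Proof.* Take $A=\{1,\dots,i-1\}$ and $B=P_i\cup\{i\}$. The vector $r_i$ lies in the right kernel of $\Phi_{AB}$. In particular the last column of $\Phi_{AB}$ is a combination of the others, so $w_i$ lies in the left kernel. By Lemma 7, $r_i\circ w_i$ is normal.

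The assertion about column $j$ follows from the supports, and gives uniqueness by induction. The sums therefore form a space of dimension $\sum_{i\leq j}|I_i|$, which is the codimension of $\mathcal M_j$. □

Call a tuple $(w_1,\dots,w_n)$ with $w_j\in\mathcal W_j$ **balanced** if

$$\sum_{j:\,v\in P_j}\beta_{jv}w_{jv}=0\qquad\text{for all }v\in U.$$

This says that the diagonal of $\sum_jr_j\circ w_j$ vanishes on $U$. Hence balanced tuples correspond to the normals of $\mathcal Z$ at a generic point $\Phi+\Delta$, where $\Delta\in\mathcal D_U$.

Let $K$ be the set of $v\in U$ such that $w_{jv}\neq0$ for some balanced tuple and some child $j$ of $v$. Put

$$S=U\setminus K,\qquad R_j=\{1,\dots,j-1\}\setminus(S\cap P_j),\qquad d_j=\mathrm{rank}\,\Phi_{R_j,P_j}.$$

These sets and numbers depend only on $H$, and are found by linear algebra.

**Theorem 4** *Suppose a symmetric matrix $\Psi$ satisfies*

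$$\mathrm{rank}\,\Psi_{R_j,P_j}=\mathrm{rank}\,\Psi_{R_j,P_j\cup\{j\}}=d_j\qquad(j=1,\dots,n).\tag{2}$$

*Then $\Psi\in\overline{\mathcal M+\mathcal D_S}$. Conversely, every matrix in $\Phi+\mathcal D_S$ satisfies (2).*

*Proof.* The converse holds because $\Phi_{R_j,j}=\Phi_{R_j,P_j}\beta_j$ and the submatrices in (2) contain no diagonal entry indexed by $S$.

For the first assertion we begin by counting dimensions. For $T\subseteq U$, let $\rho_j(T)$ be the dimension of the projection of $\mathcal W_j$ onto the coordinates $T\cap P_j$. Put

$$g(T)=\sum_j\rho_j(T)+|U\setminus T|.$$

Let $\nu(T)$ be the dimension of the space of balanced tuples in which each $w_j$ vanishes on $T\cap P_j$. We claim that

$$\nu(T)=\sum_j|I_j|-\min_{T\subseteq T'\subseteq U}g(T').\tag{3}$$

Before the balance equations are imposed, tuples with this vanishing property form a space of dimension $\sum_j(|I_j|-\rho_j(T))$. The balance equations map it onto $\sum_j\mathrm{diag}(\beta_j)\mathcal A_j\subseteq\mathbb C^{U\setminus T}$. Here $\mathcal A_j$ is the projection of the admissible vectors $w_j$ onto $(U\setminus T)\cap P_j$.

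The projection of $\mathcal A_j$ onto $T'\setminus T$ has dimension $\rho_j(T')-\rho_j(T)$. Moreover, the coefficients $\beta_j$ are algebraically independent of the parameters of the earlier variables. By Lemma 8 the image has dimension $\min_{T'}g(T')-\sum_j\rho_j(T)$, which proves (3).

By the definition of $S$, we have $\nu(T)=\nu(\emptyset)$ exactly when $T\subseteq S$. Equation (3) then shows that every minimizer of $g$ is contained in $S$, and that some minimizer contains $S$. Thus $S$ minimizes $g$.

Put $c_j=|I_j|-\rho_j(S)$. This is the dimension of the left kernel of $\Phi_{R_j,P_j}$, so $c_j=|R_j|-d_j$. We have $\mathrm{codim}\,\mathcal Z=\nu(\emptyset)=\sum_jc_j-|K|$, and consequently

$$\mathrm{codim}\,\overline{\mathcal M+\mathcal D_S}\leq\sum_jc_j.\tag{4}$$

Let $\mathcal Z_j$ be the closure of the set of leading $j\times j$ blocks of $\mathcal M+\mathcal D_S$. Let $\mathcal B_j$ consist of the symmetric $j\times j$ matrices which have leading block in $\mathcal Z_{j-1}$ and satisfy the $j$th condition in (2).

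On the open subset of $\mathcal Z_{j-1}$ where the first rank in (2) is $d_j$, that condition places $c_j$ independent linear restrictions on the last column. Hence $\mathcal B_j$ is a vector bundle over that subset. It is irreducible, has codimension $\mathrm{codim}\,\mathcal Z_{j-1}+c_j$, and contains the generic points of $\mathcal Z_j$. Therefore

$$\mathrm{codim}\,\mathcal Z_j\geq\mathrm{codim}\,\mathcal Z_{j-1}+c_j .$$

By (4) all these inequalities are equalities, so $\mathcal Z_j=\overline{\mathcal B_j}$. Induction on $j$ now shows that a matrix satisfying (2) lies in $\mathcal Z_n$. □

**The algorithm.** Let $\Sigma$ be a generic point of $\mathcal X$, and let $\mathcal C_n$ be its space of normals. Start with $\Psi=\Sigma$. For $j=n,n-1,\dots,1$, carry out the following steps.

1. For $C\in\mathcal C_j$, let $w(C)$ be the part of column $j$ above the diagonal. Let $\mathcal W$ be the space of these vectors. Let $Q_j$ be the set of $v\in P_j$ at which some $w\in\mathcal W$ is nonzero.
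2. For each $v\in Q_j\cap U$, choose such a $w$ and reset
$$\Psi_{vv}=-\frac1{w_v}\sum_{u\neq v}\Sigma_{vu}w_u .$$
3. Put $A=I_j\cup Q_j$. Find a solution $b$ of $\Psi_{A,P_j}b=\Psi_{A,j}$, and reject if there is none. Let $\mathcal N$ be the kernel of $\Psi_{A,P_j}$.
4. Let $\mathcal C_{j-1}$ be spanned by the leading $(j-1)\times(j-1)$ blocks of the matrices
$$C-(\mathbf e_j-b)\circ w(C)\quad(C\in\mathcal C_j),\qquad u\circ w\quad(u\in\mathcal N,\ w\in\mathcal W).$$

Finally, accept if $\Psi$ satisfies (2) and $\dim\mathcal X=\dim\mathcal Z$. Each space is stored by a basis, so the number of operations is polynomial.

**Correctness.** Suppose the algorithm accepts. Then $\Psi\in\overline{\mathcal M+\mathcal D_S}$ by Theorem 4, and $\Sigma-\Psi\in\mathcal D_U$. Hence $\Sigma\in\mathcal Z$, and (G2) gives $\mathcal X=\mathcal Z$.

Conversely, suppose $\mathcal X=\mathcal Z$. By (G1) we may write $\Sigma=\Phi+\Delta$ with generic parameters. We show by downward induction that:

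- (a) every member of $\mathcal C_j$ is normal to $\mathcal M_j$ at the leading block of $\Phi$;
- (b) $\mathcal C_j$ contains $\sum_{i\leq j}r_i\circ w_i$ for every balanced tuple.

Both hold for $j=n$. Assume they hold for $j$. Lemma 3 gives $\mathcal W\subseteq\mathcal W_j$, so step 2 sets $\Psi_{vv}=\Phi_{vv}$. The submatrices of $\Psi$ used in step 3 therefore equal those of $\Phi$. Thus $\beta_j$ is a solution, and $b-\beta_j\in\mathcal N$.

Every $w\in\mathcal W$ is supported on $A$ and lies in the left kernel of $\Phi_{A,P_j}$. By Lemma 7, each $u\circ w$ in step 4 is normal to $\mathcal M_{j-1}$. Furthermore,

$$C-(\mathbf e_j-b)\circ w(C)=\big[C-r_j\circ w(C)\big]+(b-\beta_j)\circ w(C).$$

So $\mathcal C_{j-1}$ is spanned by the matrices $u\circ w$ together with the matrices in square brackets. Lemma 3 now gives (a) and (b) for $j-1$.

By (b), each $v\in K$ belongs to some $Q_j$, and so is reset to $\Phi_{vv}$. At the end $\Psi\in\Phi+\mathcal D_S$, and the algorithm accepts. This completes the proof of Theorem 1. □

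### 2.7 EXAMPLE

Take blocks $X$ and $Y$ of four variables each, with unrestricted within-block errors and three independent latent variables. In $H$, the variable $\eta_k$ loads on $X_k$, on $X_4$, and on every $Y_l$ with $l\neq k$. Let $G$ be the mirror image of $H$, with the roles of the blocks exchanged.

Write $M=\Sigma_{XY}$. Both models have codimension four and satisfy

$$M_{11}=M_{22}=M_{33}=\det M=0 .$$

A generic normal to $\mathcal V(G)$ vanishes within the blocks and has

$$C_{XY}=uv^T+\mathrm{diag}(t_1,t_2,t_3,0),$$

where $u^TM=0$ and $Mv=0$. These matrices form a variety of dimension 10, so the contact space has dimension $\dim\mathcal E+6$.

For each latent variable of $H$, the corresponding $2\times3$ submatrix of $C_{XY}$ has rank one. Each $\mathcal K_k$ therefore contributes a two-dimensional space of cross-covariances. Inspection of rows 1, 2 and 3 shows that these spaces are independent. Thus $\dim\mathcal J=\dim\mathcal E+6$, and Theorem 2 gives equivalence.

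Freeing any further loading or error covariance in either diagram enlarges its constraint model. This equivalence would therefore be missed by pooling the parameters of the two diagrams and comparing Jacobian ranks.

### 2.8 DISCUSSION

If the test rejects and $\dim\mathcal V(H)\leq\dim\mathcal V(G)$, then almost every distribution generated by $G$ violates an equality constraint of $H$. If the test accepts, no equality constraint separates the two models.

Inequality constraints may still separate them, and Theorem 1 does not decide whether they do. When each model fills the positive definite part of its constraint model, as those of [18] do, acceptance gives covariance equivalence.

Neither algorithm needs a full set of parameter values of $H$ that reproduces $\Sigma$. The first shows that such values exist by counting dimensions inside the contact space. The second recovers only some of the latent variances, and Theorem 4 accounts for the rest. For this reason underidentification causes no difficulty.

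## 3 RELATED EQUIVALENCE RESULTS

Theorem 2 applies to several other classes after a change of coordinates.

**Corollary 5** *The conclusion of Theorem 1 also holds when $H$ is any of the following:*

- *(a) a directed graph, possibly cyclic, with independent errors and no hidden variables;*
- *(b) an undirected Gaussian graphical model in which no two hidden vertices are adjacent;*
- *(c) a model $X=BX+\sum_k\lambda_k\eta_k+\epsilon$, with latent variables and errors as in Section 2.2, given with an arithmetic circuit of polynomial size that recovers the free entries of $B$ at generic points.*

Circuits as in (c) are supplied by the half-trek criteria [5, 1] whenever those criteria apply. In particular, (c) includes bow-free acyclic diagrams.

Equality of two sets is usually proved through two inclusions. The first part of the next theorem shows that no general efficient test of inclusion is available for this purpose, unless NP has efficient randomized algorithms. The second part concerns models that combine the features of our two classes, with several hidden variables per block and edges among them.

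**Theorem 6**

1. *Deciding whether $\mathcal V(G)\subseteq\mathcal V(H)$ is NP-hard, even when $G$ and $H$ are independent latent models with zero and three latent variables respectively.*
2. *Graph isomorphism reduces in polynomial time to algebraic equivalence of hidden variable DAGs with five observed blocks and unrestricted within-block errors.*

### 3.1 PROOF OF COROLLARY 5

Constraint models are irreducible and contain nonsingular matrices. Two of them are therefore equal exactly when the closures of their sets of inverses are equal. In case (a),

$$\Sigma^{-1}=\sum_j\mathrm{Var}(e_j)^{-1}(\mathbf e_j-\beta_j)(\mathbf e_j-\beta_j)^T .$$

These matrices have the same closure as (1), with $S_j=P_j\cup\{j\}$ and $\mathcal E=\{0\}$.

In case (b), $\Sigma^{-1}$ is a patterned matrix minus one term $\lambda_k\lambda_k^T$ for each hidden vertex. Here $\lambda_k$ is supported on the neighbors of that vertex. The minus sign does not affect the closure over $\mathbb C$. In both cases we apply Theorem 2 to the map $\theta\mapsto\varphi(\theta)^{-1}$.

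In case (c), run the circuit on a generic point $\Sigma$ of $\mathcal V(G)$. Reject if it divides by zero, if $I-B$ is singular, or if the two constraint models differ in dimension. Otherwise let $\mathcal X'$ be the cone parameterized by $t(I-B)\Sigma(I-B)^T$, with $t$ a new parameter. Use Theorem 2 to compare $\mathcal X'$ with the closure $\mathcal Z$ of (1).

If $\mathcal V(G)=\mathcal V(H)$, then $\mathcal X'=\mathcal Z$. Conversely, if $\mathcal X'=\mathcal Z$, then $\Sigma\in(I-B)^{-1}\mathcal Z(I-B)^{-T}\subseteq\mathcal V(H)$, and (G2) applies. □

### 3.2 PROOF OF THEOREM 6

*Part 1.* Exact completion of a matrix to rank three is NP-hard [14]. Constraint models also contain limits of completable matrices, so we need a reduction that remains valid for limits. We start from the NP-complete problem of two-coloring a finite set so that none of a given list of triples is monochromatic [10].

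Write points on the three sides of the coordinate triangle in the complex projective plane as

$$[0:a_0:-a_1],\qquad[-b_1:0:b_0],\qquad[c_0:-c_1:0].$$

Their **values** are $a_1/a_0$, $b_1/b_0$ and $c_1/c_0$. The three points are collinear exactly when $a_0b_0c_0=a_1b_1c_1$.

Fix two reference points on each side, with distinct values other than $0$ and $\infty$. Call two points on different sides **opposed** if they are collinear with each reference point of the third side. By the equation above, this holds exactly when one has value $0$ and the other has value $\infty$.

For each element to be colored, introduce five unknown points on sides $1,2,3,1,2$, each opposed to the next. The first, third and fifth lie on different sides and have a common value in $\{0,\infty\}$, which represents the color.

For each listed triple, require collinearity of representatives of its three elements, one from each side. This holds exactly when their values are not all equal. Introduce an unknown line for every collinearity requirement. The resulting system of point–line incidences is solvable exactly when the coloring exists.

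We encode this system in a partial matrix. Its rows are the three vertices, the reference points, one extra point $z$, and the unknown points. Its columns are the three sides, one extra line $\ell$, and the unknown lines. Mark every prescribed incidence as *zero*, including those of points with sides. Mark the following entries as *nonzero*:

- the remaining entries pairing a vertex, a reference point or $z$ with a side;
- the entries pairing a vertex or an unknown point with $\ell$;
- the entries pairing $z$ with an unknown line.

Let the rows and columns index blocks $X$ and $Y$. In $G$ there are no latent variables, and all covariances are free except those marked zero. In $H$ three latent variables load on every variable, and the error covariances are free except at the marked entries. Then $\mathcal V(G)\subseteq\mathcal V(H)$ exactly when the partial matrix, with generic values at its nonzero entries, is a limit of partial matrices completable to rank at most three.

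Suppose the coloring exists. Represent the sides by the coordinate functionals on $\mathbb C^3$. The nonzero entries then determine vectors for the vertices, the reference points and $z$, and a functional for $\ell$. Solve the incidences using the coloring.

Every unknown point is now a vertex, so it is not on $\ell$. Every unknown line joins two distinct vertices or reference points, so it misses the generic point $z$. We may therefore scale the unknown points and lines to match their nonzero entries. This gives a completion of rank three.

Conversely, take a sequence of matrices of rank at most three whose marked entries converge to the given values. The submatrix of vertices against sides is eventually nonsingular. We may therefore factor each matrix through $\mathbb C^3$ with the sides as coordinate functionals.

The vertices, the reference points, $z$ and $\ell$ then converge. The unknown points and lines stay bounded away from zero, because their pairings with $\ell$ and $z$ have nonzero limits. Scale them to unit length and pass to a convergent subsequence. The entries marked zero still tend to zero, so the limit solves the incidences, and the coloring exists.

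*Part 2.* Let $\Gamma$ be a simple graph on $\{1,\dots,m\}$. Take blocks $X_1,X_2,X_3,Y_1,Y_2$, each of $m$ variables. Give $X_k$ hidden parents $\xi_{k1},\dots,\xi_{km}$, and give $Y_l$ hidden parents $\omega_{l1},\dots,\omega_{lm}$. Each hidden variable loads on its entire block. Add edges $\xi_{ki}\to\omega_{li}$ for all $k,l,i$. Add also $\xi_{3i}\to\omega_{1j}$ whenever $i$ and $j$ are adjacent in $\Gamma$.

Then

$$M_{lk}=\mathrm{Cov}(Y_l,X_k)=B_lD_{lk}A_k^T,$$

where $A_k$ and $B_l$ are the loading matrices. Every $D_{lk}$ is diagonal except $D_{13}$, whose off-diagonal support is $\Gamma$. At generic parameters,

$$M_{11}M_{21}^{-1}M_{22}M_{12}^{-1}=B_1\,(D_{11}D_{21}^{-1}D_{22}D_{12}^{-1})\,B_1^{-1},$$

$$M_{13}M_{23}^{-1}M_{22}M_{12}^{-1}=B_1\,(D_{13}D_{23}^{-1}D_{22}D_{12}^{-1})\,B_1^{-1}.$$

The first matrix has distinct eigenvalues, so it determines the columns of $B_1$ up to order and scale. In that basis the second matrix has off-diagonal support $\Gamma$. A generic point of the constraint model thus determines $\Gamma$ up to isomorphism. By (G1), equal constraint models arise only from isomorphic graphs. Conversely, isomorphic graphs give diagrams that differ only in the names of the hidden vertices. □

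## 4 APPENDIX

The following lemmas are standard. We include the short proofs.

**Lemma 7** *Let $\Phi$ be a generic point of a variety of symmetric matrices. Let $w$ and $u$ be supported on index sets $A$ and $B$, with $w^T\Phi_{AB}=0$ and $\Phi_{AB}u=0$. Then $u\circ w$ is a normal at $\Phi$.*

*Proof.* Along a smooth curve $\Phi(\tau)$ in the variety through $\Phi$, the rank of $\Phi(\tau)_{AB}$ is locally constant by (G3). Hence $u$ extends to a smooth kernel vector $u(\tau)$. Differentiate $\Phi(\tau)_{AB}u(\tau)=0$ and multiply on the left by $w^T$. This gives $w^T\dot\Phi u=0$. □

For a subspace $\mathcal A$ of a coordinate space, let $\mathrm{rk}_{\mathcal A}(T)$ be the dimension of its projection onto the coordinates in $T$.

**Lemma 8** *Let $\Delta_1,\dots,\Delta_n$ be diagonal matrices. Suppose that, for each $j$, the diagonal entries of $\Delta_j$ are algebraically independent over a field of definition of $\mathcal A_1,\dots,\mathcal A_j$ and $\Delta_1,\dots,\Delta_{j-1}$. Then $\mathcal A=\sum_j\Delta_j\mathcal A_j$ satisfies*

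$$\mathrm{rk}_{\mathcal A}(F)=\min_{T\subseteq F}\Big(\sum_j\mathrm{rk}_{\mathcal A_j}(T)+|F\setminus T|\Big).$$

*Entries of $\Delta_j$ at coordinates where $\mathcal A_j$ vanishes may be arbitrary.*

*Proof.* Stack a matrix whose rows span $\sum_{j<n}\Delta_j\mathcal A_j$ above one whose rows span $\Delta_n\mathcal A_n$. In the Laplace expansion of a minor along these two groups of rows, different divisions of the columns carry different monomials in $\Delta_n$. Hence a set of columns is independent exactly when it splits into one independent set for each group.

By induction, the column matroid is the union of the matroids of the $\mathcal A_j$. The formula is the rank formula of the matroid union theorem [13, Theorem 11.3.1]. The entries mentioned in the last sentence of the lemma do not affect $\mathcal A$. □

**Lemma 9** *Suppose a procedure works in $\mathbb Q(x_1,\dots,x_N)$, starting from $0$, $1$ and polynomially many indeterminates. Suppose it uses polynomially many arithmetic operations and zero tests, and a bounded number of rounds of differentiation. Then its decision can be computed in randomized polynomial time.*

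*Proof.* Store each quantity as a quotient of two nodes in one division-free arithmetic circuit. Each arithmetic operation adds a bounded number of nodes. Each round of differentiation multiplies the size by $O(N)$. Whether a node of such a circuit computes the zero polynomial can be decided in randomized polynomial time [8, 9]. Repeating each test makes the total error probability as small as required. □

Our algorithms use at most two rounds of differentiation. Apart from evaluating the given parameterizations, they need only matrix arithmetic and Gaussian elimination.
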